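# Nonstationary Linear Bandits with Heterogeneous Directions of Change

Claude

*Autonomous unpublished manuscript*

## Abstract

In a linear bandit, a few directions of the parameter may change constantly while the others barely move. Standard guarantees nevertheless charge every change for relearning all $d$ directions. Suppose the parameter is a combination of $d$ directions whose coefficients change $L_1,\dots,L_d$ times. We prove that the minimax dynamic regret is $\min\{T,\sum_i\sqrt{(L_i+1)T}\}$ up to logarithmic factors, even though every reward may mix all the directions. A learner that knows the directions and their order of volatility attains this rate for arbitrary oblivious sequences of action sets, without knowing the budgets. We then show that the directions can be learned as well. On any fixed action set, one policy that is told nothing about the changes has regret $\widetilde O(\sum_i\sqrt{L_iT}+d^4\sqrt T)$ for the best decomposition in hindsight. The cost of discovering where the volatility lies is therefore additive and does not grow with the number of changes.

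## 1 Introduction

Recommendation and pricing systems describe actions by features and model the mean reward as $\langle x,\theta_t\rangle$. If the parameter $\theta_t\in\mathbb R^d$ changes $L$ times in $T$ rounds, the standard dynamic regret guarantee is $\widetilde O(d\sqrt{(L+1)T})$ (Wei and Luo, 2021). This bound treats every change alike. Interest in a news topic may move hourly and price sensitivity yearly, yet each hourly movement is charged as if everything had to be learned again.

Levy, Touitou and Rosenberg (2026) address this mismatch for independent arms. Given $M$ known classes with $K_m$ arms and $L_m$ changes each, they obtain regret $\widetilde O(\sqrt{MT\sum_m(L_m+1)K_m})$. They ask whether localized volatility can be exploited in linear and contextual bandits, and whether it can be exploited when its location is unknown.

Their method resets only the class in which a change is observed. This is possible because each reward belongs to one class. In a linear bandit, each reward mixes fast and slow directions. A change cannot be attributed by looking at the action that revealed it, and an unnoticed fast change contaminates the data about every slow direction. If the directions are also hidden, stationary stretches may be too short to estimate even one change. *Can each direction still be made to pay only for its own changes?*

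We show that it can. Write
$$\theta_t=\sum_{i=1}^d c_{i,t}\,b_i,$$
where the $b_i$ are fixed vectors and the scalar $c_{i,t}$ changes $L_i$ times. Different coefficients may change at different times. The optimal regret is $\sum_i\sqrt{(L_i+1)T}$, the cost of $d$ separate one-dimensional problems. For example, if $L_i\approx L/i^2$ with $L\ge d^2$, then every direction moves and there is no low-rank structure. The rate is still $\widetilde O(\sqrt{LT})$, a factor $d$ below the standard bound.

**Summary of contributions.** For known directions and arbitrary oblivious action sets, we attain this rate without knowing the budgets, given only their order (Theorem 3.2). A matching lower bound holds for every budget vector (Theorem 5.1). For hidden directions and a fixed action set, we attain the same rate up to an additive $\widetilde O(d^4\sqrt T)$ (Theorem 3.3). No conditioning, diversity, gap or segment-length assumption is made. The guarantees are statistical, and the policies are not computationally efficient.

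### 1.1 Related Work

**Global and class-wise budgets.** Work on nonstationary linear bandits mostly uses one switching or variation budget (Cheung et al., 2019; Russac et al., 2019; Wei and Luo, 2021; Hu et al., 2026). The class-wise model of Levy et al. (2026) is our starting point. Our rates are optimal over general action sets. For large classes of independent arms, their dependence on class size is better, reflecting the usual gap between finite-armed and linear bandits.

**Invariant and shared subspaces.** Lazzaretto et al. (2026) use historical data to learn an invariant component of the parameter. Khosravi and Huo (2026) track a moving low-rank subspace, with a $T^{2/3}$ term in the regret. Sequential multi-task learning considers $N$ tasks of known length $\tau$ that share an $r$-dimensional subspace. For ellipsoidal action sets, Qin et al. (2022) obtain $\widetilde O(Nr\sqrt\tau+dr\sqrt{N\tau})$ under task diversity. Duong et al. (2024, 2026) remove diversity at the price of a term of order $(N\tau)^{2/3}$. That problem is the special case of ours with only two levels of volatility and with announced, simultaneous changes.

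**Techniques we build on.** We use the information-theoretic analysis of Thompson sampling (Russo and Van Roy, 2016; Dong and Van Roy, 2018) together with minimax duality (Bubeck et al., 2015). Min and Russo (2023) relate nonstationary regret to an entropy rate. Multiplying the total entropy by the usual information ratio would give $\sqrt{dT\sum_i(L_i+1)}$ here, which can be too large by $\sqrt d$. Estimating a squared norm more cheaply than the vector itself is an idea of Kong and Valiant (2018), used for bandit model selection by Foster et al. (2019). Our adaptation to unknown budgets uses the random replays of Auer et al. (2019) and Wei and Luo (2021). As in Zhang (2026), we retune a main learner when replays outperform it.

## 2 Preliminaries

**Online interaction protocol.** Let $\mathbb B$ be the Euclidean unit ball of $\mathbb R^d$. An *instance* is a sequence of nonempty compact sets $\mathcal X_t\subseteq\mathbb B$ and parameters $\theta_t\in\mathbb B$, fixed before play. In round $t\le T$, the learner sees $\mathcal X_t$ and chooses $x_t\in\mathcal X_t$. It receives a reward $y_t\in[-1,1]$ with conditional mean $\langle x_t,\theta_t\rangle$. By randomized rounding, we may assume $y_t\in\{-1,1\}$.

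**Heterogeneous directions.** A *representation* of the instance is an identity $\theta_t=\sum_{i=1}^dc_{i,t}b_i$. The vectors $b_i$ need not be orthogonal or independent. Put
$$L_i=|\{t\ge2:c_{i,t}\ne c_{i,t-1}\}|,\qquad W=\sum_{i=1}^d i\,L_i .$$
The parameter changes in at most $W$ rounds, and deleting rounds cannot increase $W$. If $L_1\ge\dots\ge L_d$, then
$$W\le\sum_i\sqrt{L_i}\sum_{j\le i}\sqrt{L_j}\le\Big(\sum_i\sqrt{L_i}\Big)^2. \tag{1}$$

**Dynamic regret.** Let $x_t^*$ maximize $\langle x,\theta_t\rangle$ over $\mathcal X_t$, with a fixed rule for ties. Define $\mathrm{Regret}_T=\sum_t\langle x_t^*-x_t,\theta_t\rangle$. Every summand lies in $[0,2]$.

**Additional notation.** Let $\Lambda=\ln(4dT)$. The symbols $C$ and $\lesssim$ refer to universal constants, and $\widetilde O$ also hides powers of $\Lambda$. For a measure $\nu$ of mass at most one on finitely many actions, put
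$$G(\nu)=\sum_x\nu(x)xx^\top,\qquad \|v\|_\nu^2=v^\top G(\nu)v,\qquad \mathrm{dist}_\nu(v,V)=\min_{w\in V}\|v-w\|_\nu .$$
Finally, $\mathcal K=\{0,1,3,7,\dots\}\cap[0,d-1]$.

## 3 Audited Posterior Sampling and Main Results

We treat two cases together.

- *Known directions:* the learner is given $b_1,\dots,b_d$, and we set $D_0=d^2$.
- *Hidden directions:* all $\mathcal X_t$ equal a given set $\mathcal X$, and we set $D_0=d^8$.

First suppose the learner has a bound $D\ge D_0$ on $W$. We may assume $T\ge2$ and $D\le T$, since otherwise the regret is at most $2T\le2\sqrt{DT}$.

**Mechanism 1: reduction to a known prior.** Let $\delta=T^{-2}$. Round every action and every $\theta_t$ to a fixed $\delta$-net of $\mathbb B$ of size at most $(3/\delta)^d$. A policy for the rounded instance can be run on the original one by playing preimages. Means move by at most $2\delta$, so the two interactions differ by at most $T\delta$ in total variation. The expected regrets therefore differ by at most $6$.

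The rounded problem is a finite zero-sum game, and the learner uses an optimal strategy for it. By the minimax theorem, it suffices to exhibit, for each prior on rounded instances with $W\le D$, a policy with small Bayes regret. Fix such a prior.

**Mechanism 2: posterior sampling.** Time is divided into *stages*, indexed by $s$. We write $\theta_s$ and $x_s^*$ for the parameter and optimal action in the first round of stage $s$. Given the information $\mathcal F_s$ used at that stage, define
$$p_s(x)=\mathbb P(x_s^*=x\mid\mathcal F_s),\qquad \bar\theta_s=\mathbb E[\theta_s\mid\mathcal F_s],\qquad \xi_s=\theta_s-\bar\theta_s .$$
The first round of the stage plays a draw from $p_s$. This action and its reward, the *main sample*, enter $\mathcal F_{s+1}$. The draw is conditionally independent of $\theta_s$ and has the same conditional law as $x_s^*$. Its expected regret is therefore
$$\mathbb E\langle x_s^*,\xi_s\rangle. \tag{2}$$

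With known directions, each stage is one round, $\mathcal F_s$ also contains the action sets seen so far, and the policy is complete.

**Mechanism 3: delayed audits.** With hidden directions, the policy takes extra samples. Let $n_1$ be the largest power of two not exceeding $\max\{1,T/(d^3D)\}$. A *window* is a dyadic interval of stages of length $1,2,\dots,n_1$, truncated at the horizon. Windows of length $n_1$ are *top* windows, and the others are *short*. A window is *calm* if the parameter is constant over all its rounds.

Let $B_s$ be the event that the top window containing $s$ is not calm, and let $q_s=\mathbb P(B_s\mid\mathcal F_s)$. Each window has a boost $\beta$ and designs $\nu_s$:
$$\begin{array}{lll}\text{top:}&\beta=1,&\nu_s=p_s,\\[2pt] \text{short:}&\beta=d^2,&\nu_s(x)=\mathbb P(x_s^*=x,\,B_s\mid\mathcal F_s)\,\mathbf 1\{q_s\le d^{-2}\}.\end{array}$$
In both cases $\nu_s\le p_s$, and $\beta\nu_s$ has mass at most one.

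Let $r$ be the least odd integer with $r\ge16\ln T$. After its first round, a stage has $2r$ rounds, called *slots*, for each window length. It thus has $m=O(\Lambda^2)$ rounds. Each window proceeds as follows.

1. It is audited independently with probability $1/\beta$.
2. If it is audited, each of its slots plays $x$ with probability $\beta\nu_s(x)$ and records the action and reward.
3. In all remaining cases, the slot plays a draw from $p_s$ and records nothing.
4. The audit coin and records enter $\mathcal F$ only after the window ends.

Thus $\mathcal F_s$ is generated by earlier main samples and completed windows. Rounds after the last full stage are played arbitrarily.

**Proposition 3.1 (Known total budget).** *In either case, for every $D\ge D_0$ there is a policy with $\mathbb E[\mathrm{Regret}_T]\le C\Lambda^5\sqrt{DT}$ on every instance with $W\le D$.*

**Extension to unknown budgets.** Appendix C removes the input $D$ by estimating the regret of a running policy. The resulting regret is $O(\Lambda^8\sqrt{(W+D_0)T})$. Together with (1), this gives our two main theorems.

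**Theorem 3.2 (Known directions).** *There is a policy, given only $T$ and $b_1,\dots,b_d$, such that every instance represented in these directions satisfies*
$$\mathbb E[\mathrm{Regret}_T]\le C\Lambda^8\sqrt{T\Big(d^2+\sum_i iL_i\Big)} .$$
*If $L_1\ge\dots\ge L_d$, this is $\widetilde O\big(\sum_i\sqrt{(L_i+1)T}\big)$.*

Whatever the order, the bound is $\widetilde O(d\sqrt{(1+\max_iL_i)T})$. Now suppose the directions form $M$ known classes of sizes $d_m$, each with $L_m'$ change rounds. Listing the classes by increasing size gives $i\le Md_m$ within class $m$. The regret is then $\widetilde O\big(\sqrt{MT\sum_m d_m^2(L_m'+1)}\big)$ without any knowledge of which class is volatile. This is the linear counterpart of the bound of Levy et al. (2026).

**Theorem 3.3 (Hidden directions).** *For every fixed action set $\mathcal X$ there is a policy, given only $\mathcal X$ and $T$, such that for every instance and every representation of it,*
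$$\mathbb E[\mathrm{Regret}_T]\le C\Lambda^8\Big(\sum_{i=1}^d\sqrt{L_iT}+d^4\sqrt T\Big).$$

## 4 Dynamic Regret Analysis

This section proves Proposition 3.1. Expectations include the draw of the instance from the prior. The lemmas are proved in Appendix A.

### 4.1 Foundations: Spectral Decoupling and Short Codes

The first lemma bounds regret by how far the posterior error lies from subspaces of each dimension.

**Lemma 4.1 (Spectral decoupling).** *Let $x,\xi$ be bounded random vectors and $A$ an event with $\mathbb E[\mathbf 1_Axx^\top]\preceq G(\nu)$. Put $\tau_j=\min_{\dim V\le j}\mathbb E[\mathbf 1_A\,\mathrm{dist}_\nu^2(\xi,V)]$, where $V$ ranges over deterministic subspaces. Then*
$$\mathbb E[\mathbf 1_A\langle x,\xi\rangle]\le\min\Big\{\sqrt{d\,\tau_0},\ \sum_{k\in\mathcal K}\sqrt{2(k+1)\,\tau_{2k}}\Big\}.$$

**Lemma 4.2 (Short codes).** *For each $k\in\mathcal K$ there is a finite family $\mathcal V_k$ of subspaces of dimension at most $k$ with the following property. Each rounded instance with $W\le D$ has a code $Z_k=(V_k,v_1,\dots,v_T)$, with $V_k\in\mathcal V_k$, such that every $\theta_t-v_t$ is within Euclidean distance $3\delta$ of $V_k$. The number of codes is at most $\exp(C\Lambda D/(k+1))$. For known directions $|\mathcal V_k|=1$, and for hidden directions $\ln|\mathcal V_k|\lesssim d^2\Lambda$.*

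**Lemma 4.3 (Error outside the fast directions).** *For every $k\in\mathcal K$,*
$$\mathbb E\sum_s\mathrm{dist}^2_{p_s}(\xi_s,V_k)\lesssim\frac{\Lambda D}{k+1}.$$

**Proof intuition.** Modulo the first $k$ directions, the whole parameter path has a short description. Error outside those directions produces information about that description. Only a limited amount of such information exists, however often the first $k$ coefficients change.

With known directions, $V_k$ is deterministic. Apply Lemma 4.1 conditionally on $\mathcal F_s$, then Cauchy–Schwarz over $s$, then Lemma 4.3. By (2), the Bayes regret is at most
$$\sum_{k\in\mathcal K}\sqrt{2(k+1)\,T\cdot\frac{C\Lambda D}{k+1}}\lesssim\Lambda^{3/2}\sqrt{DT}.$$
This proves Proposition 3.1 for known directions.

### 4.2 Learning the Fast Directions

With hidden directions, $V_k$ is random, whereas Lemma 4.1 needs a subspace determined by $\mathcal F_s$. We use the audits to construct one. Put $R=8d\ln(3T^6)$ and $\eta=1/(4Rd^4)$.

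**Lemma 4.4 (Error on calm windows).** *With probability at least $1-T^{-2}$, every calm window $I$ satisfies $\sum_{s\in I}\|\xi_s\|_{p_s}^2\le R$.*

Call a window *maximal* if it is calm and either is top or has a parent that is not calm. Call it *good* if it is maximal and satisfies the inequality of Lemma 4.4. At most $D$ windows of any one length fail to be calm. Hence each short length has at most $2D$ good windows.

Fix $k\in\mathcal K$ and a window length. Let $U_s$ be spanned by the top $k$ eigenvectors of $G(\nu_s)$, and define
$$e_I(V)=\sum_{s\in I}\mathrm{dist}^2_{\nu_s}(\xi_s,\,V+U_s).$$
Let $\mathbb E_I$ denote expectation given the instance and $\mathcal F_{\max I}$.

**Lemma 4.5 (Observable scores).** *For each window $I$ and $V\in\mathcal V_k$ there is an $\mathcal F_{\max I+1}$-measurable score $\varphi_I(V)>0$ with*
$$\mathbb E_I\,\varphi_I(V)\le1-\tfrac\eta4\,e_I(V)\mathbf 1\{I\text{ good}\}+\eta\varepsilon_I,\qquad \mathbb E_I\ln\varphi_I(V)\ge-6\eta\, e_I(V)-\eta\varepsilon_I .$$
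*Here $\varepsilon_I$ does not depend on $V$, and $\sum_I\varepsilon_I\lesssim\Lambda D/(k+1)$ over the windows of the given length.*

**Proof intuition.** The inner product of two independent noisy estimates of a vector is unbiased for its squared norm. This scores a subspace even when a window is too brief to estimate the parameter. Short windows are so numerous that their noise would swamp the signal, so they are audited rarely, sampled intensively and thresholded.

**Lemma 4.6 (Predictable subspaces).** *There are $\mathcal F_{\min I}$-measurable distributions $w_I$ on $\mathcal V_k$ such that, summing over windows of the given length,*
$$\mathbb E\sum_I\mathbf 1\{I\text{ good}\}\sum_Vw_I(V)\,e_I(V)\lesssim\frac{\Lambda^2D}{k+1}.$$

### 4.3 Synthesis: A Three-Term Decomposition

Call a stage *broken* if the parameter changes inside it. There are at most $D$ broken stages. The coin of an unfinished window is independent of $\mathcal F_s$ and the instance. Given these, each round of stage $s$ therefore plays $x$ with probability at most $\nu_s(x)+p_s(x)\le2p_s(x)$. Gaps are nonnegative, so (2) gives
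$$\mathbb E[\mathrm{Regret}_T]\le2m\sum_s\mathbb E\langle x_s^*,\xi_s\rangle+2m(D+1). \tag{3}$$
An unbroken stage lies in exactly one maximal window. We split the sum in (3) according to that window.

**Term (i): no good window.** If stage $s$ lies in no good window, then it is broken or the event of Lemma 4.4 fails. Since $|\langle x_s^*,\xi_s\rangle|\le2$, these stages contribute at most $2D+2$.

**Term (ii): a good short window and $q_s>d^{-2}$.** If short windows exist, then $n_1\le T/(d^3D)$. Since $\sum_s\mathbb Eq_s\le Dn_1$, the expected number of stages with $q_s>d^{-2}$ is at most $T/d$. Apply the first bound of Lemma 4.1 with $\nu=p_s$, then Cauchy–Schwarz and Lemma 4.3 with $k=0$. The contribution is at most
$$\sqrt{d\cdot(T/d)\cdot C\Lambda D}\lesssim\sqrt{\Lambda DT}.$$

**Term (iii): all other good windows.** Fix a length. Let $I$ be the window of that length containing $s$, and let $A$ be the event that $I$ is good. For a short length, intersect $A$ with $\{q_s\le d^{-2}\}$, and note that $A\subseteq B_s$. In both cases
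$$\mathbb E[\mathbf 1_Ax_s^*x_s^{*\top}\mid\mathcal F_s]\preceq G(\nu_s).$$
Apply Lemma 4.1 conditionally on $\mathcal F_s$. Since $\dim(V+U_s)\le2k$ and $w_I$ is $\mathcal F_s$-measurable,
$$\tau_{2k}\le\sum_Vw_I(V)\,\mathbb E\big[\mathbf 1_A\,\mathrm{dist}^2_{\nu_s}(\xi_s,V+U_s)\mid\mathcal F_s\big].$$
By Cauchy–Schwarz and Lemma 4.6, each length and each $k$ contribute $O(\Lambda\sqrt{DT})$. The total is $O(\Lambda^3\sqrt{DT})$.

Substituting into (3), with $m=O(\Lambda^2)$ and $D\le\sqrt{DT}$, proves Proposition 3.1. ∎

## 5 Lower Bound

The costs of the separate directions add, even for a learner that knows both the directions and the budgets.

**Theorem 5.1 (Additive lower bound).** *For any $L_1,\dots,L_d\in\{0,\dots,T-1\}$ there is a fixed action set with the following property. For every policy, some instance in which coordinate $i$ changes at most $L_i$ times has*
$$\mathbb E[\mathrm{Regret}_T]\ge\frac1{12}\min\Big\{T,\ \sum_i\sqrt{(L_i+1)T}\Big\}.$$

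**Intuition.** We adapt the hypercube construction (Lattimore and Szepesvári, 2020, Chapter 24). Each coordinate receives a fresh sign on its own schedule, with an effect just too small to identify before its next change. The proof is in Appendix B.

**Tightness and minimax implications.** Theorems 3.2 and 5.1 determine the minimax regret up to logarithmic factors for every budget vector, however imbalanced. By Theorem 3.3, on a fixed action set the same rate is attained without any structural information once $\sum_i\sqrt{L_i}\ge d^4$.

## 6 Discussion and Future Work

Volatility stays local in linear bandits although the observations are not local, and its location can be learned at a cost independent of the number of changes. Three questions remain. We do not claim that the exponent in $d^4\sqrt T$ is optimal. Theorem 3.3 uses a fixed action set in order to sample one design several times per stage, and we do not know whether this is necessary. Finally, our policies solve very large finite games, so an efficient algorithm would need new ideas.

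## A Proofs for Section 4

### A.1 Proof of Lemma 4.1

Write $G=G(\nu)$. On $A$, the vector $x$ lies in the range of $G$ almost surely. Set $a=(G^{+})^{1/2}x$ and $\zeta=G^{1/2}\xi$, where $G^+$ is the pseudoinverse. Then $\langle x,\xi\rangle=\langle a,\zeta\rangle$ on $A$, and $\mathbb E[\mathbf 1_Aaa^\top]\preceq \mathrm{Id}$.

Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\mathbb E[\mathbf 1_A\zeta\zeta^\top]$. Cauchy–Schwarz along each eigenvector gives
$$\mathbb E[\mathbf 1_A\langle x,\xi\rangle]\le\sum_i\sqrt{\lambda_i}.$$
The quantity $\mathrm{dist}_\nu(\xi,V)$ is the Euclidean distance from $\zeta$ to $G^{1/2}V$. Ky Fan's maximum principle therefore gives $\sum_{i>j}\lambda_i\le\tau_j$.

Cauchy–Schwarz over all $i$ proves the first bound. For the second, apply it to each range $2k<i\le4k+2$ with $k\in\mathcal K$. These ranges have $2(k+1)$ elements and cover $\{1,\dots,d\}$. ∎

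### A.2 Proof of Lemma 4.2

For each rounded instance, choose an unrounded one and a representation with $W\le D$. Let $P$ project orthogonally onto $\mathrm{span}(b_1,\dots,b_k)^\perp$. Before rounding,
$$P\theta_t=\sum_{i>k}c_{i,t}\,Pb_i,\qquad \sum_{i>k}L_i\le\frac D{k+1}.$$
Let $v_t$ be $P\theta_t$ with each coordinate rounded down to a multiple of $\delta/d$.

There are at most $(dT+1)^{D/(k+1)}$ choices for the change times of the coefficients with $i>k$. Fix one. The coordinates of $(P\theta_t)_t$ are then polynomials of degree at most two in the coefficient values and, for hidden directions, in the entries of the vectors $Pb_i$. The number of variables is at most $d+D/(k+1)$, plus $d^2$ for hidden directions. Since $D\ge D_0$, it is at most $3D/(k+1)$.

Comparing each coordinate with each grid threshold shows that $(v_t)_t$ is determined by the signs of at most $3d^2T^3$ such polynomials. By Warren's theorem, $N\ge n$ polynomials of degree at most $g$ in $n$ variables realize at most $(8egN/n)^n$ sign patterns, zeros included (Warren, 1968; Goldberg and Jerrum, 1995). If $N<n$, they realize at most $3^n$. Hence there are at most $\exp(C\Lambda D/(k+1))$ paths $(v_t)_t$.

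For known directions, take $V_k=\mathrm{span}(b_1,\dots,b_k)$. For hidden directions, let $\mathcal V_k$ be a $\delta$-net of the subspaces of dimension at most $k$, in the operator norm of their projectors, and let $V_k$ be the member nearest to that span. Such a net has at most $(3/\delta)^{d^2}$ members, and $d^2\le D/(k+1)$.

Rounding $\theta_t$, rounding $P\theta_t$ and rounding the subspace each add at most $\delta$ to the distance. ∎

### A.3 Proof of Lemma 4.3

Let $\theta_s'=\mathbb E[\theta_s\mid\mathcal F_s,Z_k]$. The $3\delta$-neighborhood of a subspace is convex, so Lemma 4.2 puts $\theta_s-\theta_s'$ within $6\delta$ of $V_k$. Thus
$$\mathrm{dist}_{p_s}(\xi_s,V_k)\le\|\theta_s'-\bar\theta_s\|_{p_s}+6\delta .$$
Given $\mathcal F_s$ and the main action $x$, the reward has mean $\langle x,\bar\theta_s\rangle$. Given also $Z_k$, it has mean $\langle x,\theta_s'\rangle$. By Pinsker's inequality, the mutual information between $Z_k$ and the main sample, given $\mathcal F_s$, is at least $\frac12\mathbb E\|\theta_s'-\bar\theta_s\|_{p_s}^2$.

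By the chain rule, these informations sum to at most the entropy of $Z_k$. Lemma 4.2 bounds that entropy by $C\Lambda D/(k+1)$. The terms in $\delta$ add $O(1)$. ∎

### A.4 Proof of Lemma 4.4

Fix an interval $I$ of stages and a net point $\vartheta$. Let $A$ be the event that $\theta_s=\vartheta$ for all $s\in I$. Put $M_s=\mathbb P(A\mid\mathcal F_s)$ and $h_s=\|\vartheta-\bar\theta_s\|^2_{p_s}$.

For $s\in I$, the main sample multiplies $M_s$ by the likelihood ratio of two sign variables with means $\langle x,\vartheta\rangle$ and $\langle x,\bar\theta_s\rangle$. The expected square root of this ratio is at most $1-\langle x,\vartheta-\bar\theta_s\rangle^2/8$. By Jensen's inequality, revealing completed windows cannot increase the expected square root of the posterior. Hence
$$\mathbb E\big[\sqrt{M_{s+1}}\mid\mathcal F_s\big]\le e^{-h_s/8}\sqrt{M_s}.$$
With $H=\sum_{s\in I}h_s$ and $M=M_{\max I+1}$, iteration gives $\mathbb E[\sqrt M e^{H/8}]\le1$. Since $M\le\sqrt M$,
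$$\mathbb P(A,\ H>R)=\mathbb E[M\,\mathbf 1\{H>R\}]\le e^{-R/8}.$$
A union bound over at most $T^2$ intervals and $(3T^2)^d$ net points finishes the proof. ∎

### A.5 Proof of Lemma 4.5

Fix $I$ and $V$, and write $e=e_I(V)$. The coin and records of $I$ do not influence $\mathcal F_{\max I}$. Under $\mathbb E_I$, therefore, all $\nu_s$ and $\bar\theta_s$ with $s\in I$ are fixed, and the coin retains its law. Given an audit, the slots are independent.

**Step 1: Estimate the projected error.** Equip functions on $I\times\mathcal X$ with $\|f\|^2=\sum_{s,x}\nu_s(x)f(s,x)^2$. Identify a vector sequence $(\zeta_s)$ with the function $\langle x,\zeta_s\rangle$. Let $Q$ project orthogonally away from the sequences with $\zeta_s\in V+U_s$ for all $s$. Then $\|Q\xi\|^2=e$.

Let $\psi(s,x)$ list the values of an orthonormal basis of
$$\mathsf S=\big\{Q(\vartheta-c\,\bar\theta_s)_{s\in I}:\ \vartheta\in\mathbb R^d,\ c\in\mathbb R\big\}.$$
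This space has dimension at most $d+1$ and is determined by $\mathcal F_{\max I}$. Condition on an audit. For each slot position $i\le2r$, set
$$\hat z_i=\frac1\beta\sum_{\text{records }(s,x,y)\text{ in position }i}\psi(s,x)\big(y-\langle x,\bar\theta_s\rangle\big).$$
Let $\xi_s^i$ be the parameter in that slot minus $\bar\theta_s$. The $\hat z_i$ are independent. The mean $z_i$ of $\hat z_i$ is the coordinate vector of the projection of $Q\xi^i$ onto $\mathsf S$. Since $|y-\langle x,\bar\theta_s\rangle|\le2$, its covariance is at most $(4/\beta)\,\mathrm{Id}$.

The trace of $G(\nu_s)$ is at most one, so $\mathrm{dist}^2_{\nu_s}(v,U_s)\le\|v\|_2^2/(k+1)$ for every $v$. Let $\Delta$ be $4/(k+1)$ times the number of broken stages in $I$. The sequences $\xi,\xi^1,\dots,\xi^{2r}$ agree on unbroken stages, so
$$\|z_i-z_j\|^2\le\Delta,\qquad\|z_i\|^2\le2e+2\Delta .$$
The values of $\Delta$ over the windows of one length sum to at most $4D/(k+1)$. If $I$ is calm, then $Q\xi^i=Q\xi\in\mathsf S$. In that case all $z_i$ coincide and have squared norm $e$.

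For $j\le r$, put $Y_j=\langle\hat z_{2j-1},\hat z_{2j}\rangle$ and $u_j=(\|z_{2j-1}\|^2+\|z_{2j}\|^2)/2$. For independent vectors with means $z,z'$ and covariances $\Sigma,\Sigma'$, the inner product has variance $z^\top\Sigma'z+z'^\top\Sigma z'+\operatorname{tr}(\Sigma\Sigma')$. Hence
$$|\mathbb EY_j|\le u_j\le2e+2\Delta,\qquad \mathbb EY_j\ge u_j-\frac\Delta2,\qquad \operatorname{Var}Y_j\le\frac{8u_j}\beta+\frac{32d}{\beta^2}. \tag{4}$$
On a good window, $\mathbb EY_j=u_j=e\le R$.

**Step 2: Short windows.** Here $\beta=d^2$. Put $\tau=28/d$. By (4), two standard deviations of $Y_j$ are at most $u_j/2+\tau$. By Chebyshev's inequality, each $Y_j$ is within that distance of its mean with probability at least $3/4$. By Hoeffding's inequality, this holds for a majority of the $j$ except with probability $\exp(-r/8)\le T^{-2}$. The median $Y$ of the $Y_j$ then satisfies $Y\le3e+3\Delta+\tau$, and on a good window also $Y\ge e/2-\tau$.

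Let $\ell=\min\{R,(Y-\tau)_+\}$. Given an audit,
$$\mathbb E\ell\le3e+3\Delta+RT^{-2},\qquad \mathbb E\ell\ge(e/4-\tau)\mathbf 1\{I\text{ good}\}.$$
Set $\varphi_I(V)=1-\eta\beta\ell$ if $I$ is audited, and $\varphi_I(V)=1$ otherwise. The audit has probability $1/\beta$, we have $\eta\beta\ell\le1/4$, and $\ln(1-a)\ge-2a$ on $[0,1/4]$. Both inequalities of the lemma follow with
$$\varepsilon_I=\tau\mathbf 1\{I\text{ good}\}+6\Delta+2RT^{-2}.$$
There are at most $2D$ good windows, so these terms sum to $O(\Lambda D/(k+1))$.

**Step 3: Top windows.** Here $\beta=1$. Write $Y=Y_1$, $u=u_1$ and $f(y)=\max\{1-y,1/2\}$. Set $\varphi_I(V)=f(\eta Y)$, and note that $\eta\le1/32$.

Let $Z=\eta(Y-\mathbb EY)$. Since $f$ is 1-Lipschitz, (4) gives
$$\mathbb Ef(\eta Y)\le\mathbb Ef(\eta u+Z)+\eta\Delta/2,\qquad \mathbb EZ^2\le\eta^2(8u+32d).$$
We use $(a-c)_+\le a^2/(4c)$ for $c>0$. If $\eta u\le1/4$, then $f(\eta u+Z)\le1-\eta u-Z+Z^2$, and so
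$$\mathbb Ef(\eta u+Z)\le1-\eta u/2+32\eta^2d.$$
This case includes all good windows. If $\eta u>1/4$, then
$$f(\eta u+Z)\le\tfrac78+(-Z-\eta u/2)_+\le\tfrac78+\frac{Z^2}{2\eta u},$$
whose expectation is at most $1+64\eta^2d$.

For the logarithm, $\ln f(y)\ge-y-y^2$ for all real $y$. If $\eta u\le1$, this and (4) give
$$\mathbb E\ln f(\eta Y)\ge-3\eta u-32\eta^2d.$$
If $\eta u>1$, the same bound follows from $f\ge1/2$.

Both inequalities of the lemma now hold with $\varepsilon_I=6\Delta+64\eta d$. There are at most $3d^3D$ top windows, and $64\eta d\cdot3d^3D=48D/R\le6D/d$. ∎

### A.6 Proof of Lemma 4.6

Let $w_I(V)$ be proportional to the product of $\varphi_J(V)$ over earlier windows $J$ of the same length. Telescoping the normalizers gives, on every realization,
$$\sum_I\ln\sum_Vw_I(V)\varphi_I(V)\ge\sum_I\ln\varphi_I(V_k)-\ln|\mathcal V_k| .$$
Both $w_I$ and $V_k$ are fixed under $\mathbb E_I$. Use $\ln a\le a-1$ on the left, take expectations, and apply Lemma 4.5 to both sides:
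$$\frac14\,\mathbb E\sum_I\mathbf 1\{I\text{ good}\}\sum_Vw_I(V)e_I(V)\le\frac{\ln|\mathcal V_k|}\eta+6\,\mathbb E\sum_Ie_I(V_k)+2\,\mathbb E\sum_I\varepsilon_I .$$
The first term is $O(d^7\Lambda^2)$, which is $O(\Lambda^2D/(k+1))$ because $D\ge d^8$. Since $\nu_s\le p_s$, Lemma 4.3 bounds the second term. Lemma 4.5 bounds the third. ∎

## B Proof for Section 5

Put $B=\sum_i\sqrt{L_i+1}$ and
$$\epsilon_i=\frac{\sqrt{L_i+1}}{8\max\{\sqrt T,B\}},\qquad \epsilon=\sum_i\epsilon_i\le\frac18 .$$
The actions are the unit vectors with coordinates $\pm\sqrt{\epsilon_i/\epsilon}$. For each $i$, split the horizon into at most $L_i+1$ intervals of length at most $2T/(L_i+1)$. On each interval, set coordinate $i$ of the parameter to $\pm\sqrt{\epsilon_i\epsilon}$ with an independent uniform sign. Then $\|\theta_t\|_2=\epsilon$, and choosing the wrong sign in coordinate $i$ costs $2\epsilon_i$. Rewards take values in $\{-1,1\}$.

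Fix $t$ and $i$. Condition on all signs except the one governing coordinate $i$ in round $t$. Flipping that sign changes the probability of reward $1$ by $\epsilon_i$, and only within its interval. All these probabilities lie in $[7/16,9/16]$. The two interaction laws therefore have divergence at most
$$5\epsilon_i^2\cdot\frac{2T}{L_i+1}\le\frac{10}{64}.$$
By Pinsker's inequality, their total variation distance is below $1/3$. The learner thus chooses the wrong sign with probability at least $1/3$.

Summing over $t$ and $i$, the Bayes regret is at least $\frac23\epsilon T=\frac1{12}\min\{T,B\sqrt T\}$. Some instance attains this average. ∎

## C Extension to Unknown Budgets

Let $\Gamma=C\Lambda^5$, with $C$ sufficiently large. For $D\ge D_0$ and $n\le T$, Proposition 3.1 supplies a policy $\pi(D,n)$ with expected regret at most $\Gamma\sqrt{Dn}$ whenever $W\le D$. The guarantee also covers fewer than $n$ rounds, by padding. We implement each such policy by drawing its action afresh from its conditional law given its own history.

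### C.1 The Algorithm

Run epochs with guesses $D=D_0,4D_0,16D_0,\dots$. Once $D>T$, play arbitrarily to the end. Otherwise, start a *master* $\pi(D,T)$, and let $n_*$ be the largest power of two not exceeding $D_0T/D$.

Consider dyadic intervals of rounds with lengths $n=1,2,\dots,n_*$, aligned with the start of the epoch and truncated at $T$. Define
$$a_n=2\Gamma\sqrt{D_0n},\qquad \rho_n=\sqrt{\frac{Dn}{D_0T}},\qquad u=\frac{a_n}{\rho_n}=2\Gamma D_0\sqrt{\frac TD}.$$
Each interval of length $n$ independently launches a *challenger* $\pi(D_0,n)$ with probability $\rho_n$. There are $h=O(\Lambda)$ *tracks*: one for the master and one for each length.

In each round, the master proposes an action, and then a track is drawn uniformly. If that track belongs to the master or to a running challenger, its owner plays and is updated. Otherwise, the master's proposal is played and the reward is discarded.

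A challenger's *lead* is its collected reward minus the reward collected on the master's track since its interval began. The challenger stops when its interval ends or its lead leaves $[-2a_n,2a_n]$. A lead above $2a_n$ raises an *alarm*. The epoch ends after the round in which the number of alarms reaches $N_*=4hD/D_0$.

### C.2 Regret Analysis

Fix an instance and a representation, and condition on the history before the epoch. For the analysis, continue the master to round $T$ and run every challenger through its interval, launched or not. Given the tracks, these runs are independent, and each faces a fixed subsequence of the instance.

Let $G_0(I)$ be the master's regret on its own rounds in $I$, and let $G_I$ be the regret of the challenger of $I$. On every prefix of $I$, the lead equals the master's regret minus the challenger's regret, plus a martingale. Its increment is
$$\sigma_t\big(y_t-\langle x_t,\theta_t\rangle+\langle x_t^*,\theta_t\rangle\big),$$
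where $\sigma_t$ is $1$ on the challenger's track, $-1$ on the master's, and $0$ otherwise. Increments are bounded by $3$. By Azuma's maximal inequality and a union bound, all these martingales stay within $\pm a_n$ except with probability $1/(8hT)$. Call this event $\mathcal E$. Its failure adds at most $1$ to the expected regret.

**Lemma C.1 (Sufficient guesses persist).** *If $D\ge W$, the epoch reaches $N_*$ alarms with probability at most $1/4$.*

*Proof.* On $\mathcal E$, an alarm on $I$ implies $G_0(I)\ge a_n$, because regrets are nonnegative. Launches are independent of the master. The expected number of alarms on $\mathcal E$ is therefore at most
$$\sum_I\frac{\rho_n\,\mathbb EG_0(I)}{a_n}\le\frac{h\Gamma\sqrt{DT}}u=\frac{N_*}8 .$$
Apply Markov's inequality and add $\mathbb P(\mathcal E^c)$. ∎

**Lemma C.2 (Regret of one epoch).** *For every guess $D$, the expected regret of the epoch is $O\big(\Lambda^2\Gamma(\sqrt{DT}+\sqrt{WT})\big)$.*

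*Proof.* This is immediate for $D>T$. Otherwise, let $G$ be the master's regret on its own rounds during the epoch.

Call an interval $I$ of length $n$ *easy* if the changes inside it contribute at most $D_0$ to $W$. Call it *light* if $G_0(I)\le4a_n$. Singletons are both, so the maximal intervals with both properties partition the remaining rounds. We bound $G$ by summing over those that meet the epoch. There are three kinds.

*Length $n_*$.* There are at most $2T/n_*$ such intervals. They contribute $O(\Gamma\sqrt{DT})$.

*Parent not easy.* The number of such parents of length $2n$ is at most $\min\{W/D_0,T/n\}\le\sqrt{WT/(D_0n)}$. Each accounts for at most $8a_n$. Over all lengths, the contribution is at most $16h\Gamma\sqrt{WT}$.

*Parent easy but not light.* Consider an easy interval $I$ of length $n$ that is not light and begins during the epoch. Say it *succeeds* if it is launched and $G_I\le a_n$. Condition on the tracks, the master's run and all challengers that begin earlier. By Markov's inequality, $I$ succeeds with probability at least $\rho_n/2$.

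On $\mathcal E$, a successful challenger's lead never falls below $-2a_n$, and it exceeds $2a_n$ by the end of $I$. It therefore raises an alarm unless the epoch ends first, which can happen for only one interval per length. There are at most $N_*+h$ alarms, so the expected number of successes is at most $N_*+2h+1$. A parent of length $n$ accounts for at most $8a_n=8u\rho_n$. The expected contribution is thus at most
$$16u(N_*+2h+1)\lesssim h\Gamma\sqrt{DT}.$$

Together these give $\mathbb EG\lesssim h\Gamma(\sqrt{DT}+\sqrt{WT})$.

Because the track is drawn after the proposal, rounds with discarded rewards cost at most $h\,\mathbb EG$ in expectation. On $\mathcal E$, a launched challenger's regret exceeds the master's over the same period by at most $3a_n+1\le4a_n$. The challengers therefore cost at most
$$h\,\mathbb EG+\sum_n4a_n\rho_n\frac{2T}n\le h\,\mathbb EG+16h\Gamma\sqrt{DT}.$$
Adding the three costs proves the lemma. ∎

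**Proof of Theorems 3.2 and 3.3.** There are $O(\Lambda)$ epochs with $D<W$. By Lemma C.2, they cost $O(\Lambda^3\Gamma\sqrt{WT})$ in total.

The first guess with $D\ge W$ is at most $4W+D_0$. By Lemma C.1, the $j$-th epoch after it is reached with probability at most $4^{-j}$, while $\sqrt D$ grows only by $2^j$. Hence
$$\mathbb E[\mathrm{Regret}_T]\lesssim\Lambda^3\Gamma\sqrt{(W+D_0)T}\lesssim\Lambda^8\sqrt{(W+D_0)T}.$$
With $D_0=d^2$, this is Theorem 3.2.

For hidden directions, the policy does not depend on the representation. We may therefore sort any representation so that $L_1\ge\dots\ge L_d$. Inequality (1) and $D_0=d^8$ then give Theorem 3.3. ∎
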